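# Differentially Private Data Cubes: The Limits of Optimizing Noise Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set $\mathcal L$ of cuboids over $d$ dimensions can be published privately by adding Laplace noise to selected *source* cuboids and rolling these up. Ding, Winslett, Han and Li select the sources in time polynomial in $2^d$. They approximate the least maximal variance within $(\ln|\mathcal L|+1)^2$, and the largest number of precise cuboids within $1-1/e$. They asked whether these problems are hard to approximate, and whether they are NP-hard at all when $d=O(\log|\mathcal L|)$. We answer both questions. For every fixed $\eta>0$, the ratios $(\ln|\mathcal L|)^{2-\eta}$ and $1-1/e+\eta$ are NP-hard to achieve, even with $d=O(\log|\mathcal L|)$ binary dimensions and unequal privacy budgets. We then allow least-squares consistency, which combines several sources. The maximal variance can now be brought within $O(\ln|\mathcal L|)$ of the original optimum. A factor $(\ln|\mathcal L|)^{1-\eta}$ is impossible unless NP has quasi-polynomial-time algorithms; in this last bound, $d$ and the cardinalities are polylogarithmic in $|\mathcal L|$.

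**Categories and Subject Descriptors:** H.2.7 [Database Management]; F.2.2 [Analysis of Algorithms and Problem Complexity]

**Keywords:** data cube, differential privacy, hardness of approximation, oblivious transfer

## 1. INTRODUCTION

An agency that publishes many cross-tabulations of one sensitive table must divide a privacy budget among them. Measuring every tabulation separately leaves little budget for each. Measuring one detailed tabulation and summing its cells saves budget, but the noise in those cells adds up.

Ding et al. [5] turned this trade-off into two problems. BOUND MAX VARIANCE asks for source cuboids that minimize the largest variance in the release. PUBLISH MOST asks for sources that bring as many cuboids as possible below a given variance. They gave greedy algorithms with ratios $(\ln|\mathcal L|+1)^2$ and $1-1/e$, and showed that exact optimization is NP-hard.

Their algorithms run in time polynomial in $2^d$, whereas their hard instances have $d=\Theta(|\mathcal L|)$. So the hardness result does not exclude even an exact algorithm with the running time of the greedy ones. The appendix of [5] leaves open both the case $d=O(\log|\mathcal L|)$ and the hardness of approximation.

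Hardness results for SET COVER do not transfer directly, for two reasons. Every cuboid is an admissible source, including those that represent no set of the instance. Also, the cost of a source is dictated by the cube, and grows exponentially with the number of dimensions rolled up.

**Contributions.** We determine how far the two ratios can be improved, up to lower-order factors. Let $\eta>0$ be fixed.

- It is NP-hard to approximate BOUND MAX VARIANCE within $(\ln|\mathcal L|)^{2-\eta}$ (Theorem 1), or PUBLISH MOST within $1-1/e+\eta$ (Theorem 2). Both results hold with $d=O(\log|\mathcal L|)$, for any fixed common cardinality, and with unequal budgets.
- With unequal budgets and least-squares consistency, the maximal variance can be brought within $16\lceil\ln|\mathcal L|\rceil$ of the optimum of BOUND MAX VARIANCE (Theorem 3). For general cardinalities, $(\ln|\mathcal L|)^{1-\eta}$ is impossible unless NP has quasi-polynomial-time algorithms (Theorem 4).

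Our main tool is an embedding of covering problems into the cuboid lattice. The dimensions that a requested cuboid omits spell out an *encrypted* description of one covering constraint. The cost of rolling up acts as an oblivious transfer: a cost-effective source can decrypt only the part of the description that concerns one vertex. No cryptographic assumption is involved.

**Organization.** Section 2 defines the problems, and Section 3 gives the embedding. Section 4 derives the two NP-hardness results, and Section 5 treats consistency. Sections 6 and 7 discuss scope and related work. The Appendix contains all proofs.

## 2. BACKGROUND AND PROBLEM

*Cuboids and Plans*

We identify a cuboid with its set of dimensions. For $C\subseteq S$, each cell of $C$ is a sum of $\mathrm{mag}(C,S)=\prod_{A\in S\setminus C}|A|$ cells of $S$, where $|A|$ is the cardinality of $A$. If $C\not\subseteq S$, let $\mathrm{mag}(C,S)=\infty$.

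A *plan* is a set $\mathcal L_{\mathsf{pre}}$ of source cuboids with budgets $\epsilon_S>0$ whose sum is at most $\epsilon$. Each cell of $S$ receives independent noise $\mathrm{Lap}(1/\epsilon_S)$, so the release is $\epsilon$-differentially private [8]. The plan is *uniform* if every $\epsilon_S$ equals $\epsilon/|\mathcal L_{\mathsf{pre}}|$. Rolling up the best single source gives the cells of $C$ variance

$$\mathrm{noise}(C)=\min_{S\in\mathcal L_{\mathsf{pre}}}\frac{2\,\mathrm{mag}(C,S)}{\epsilon_S^2}.$$

*Problem Description*

The input lists the cardinalities and the cuboids of $\mathcal L$. The following problems are from [5]; we take unit weights in the second.

**Problem 1.** (BOUND MAX VARIANCE) Find a uniform plan minimizing $\max_{C\in\mathcal L}\mathrm{noise}(C)$. Call the minimum $\mathrm{OPT}_1$.

**Problem 2.** (PUBLISH MOST) Given $\theta_0$, call $C\in\mathcal L$ *precise* if $\mathrm{noise}(C)\le\theta_0$. Find a uniform plan maximizing the number of precise cuboids. Call the maximum $\mathrm{OPT}_2$.

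In our lower bounds, the algorithm may return any plan with rational budgets, and is compared only with these uniform optima. This makes the bounds stronger.

*Known Hardness Results*

We use two published results.

**FACT 1.** ([2, 6, 20]; see [7, Section 1]) *There is an absolute constant $D$ with the following property. Let $\delta=\delta(n)\le1/2$ be efficiently computable, with $1/\delta\le(\log n)^{O(1)}$. A SAT formula of size $n$ can be mapped in polynomial time to a list of constraints, each on $D$ variables over an alphabet of size $(1/\delta)^{O(1)}$. If the formula is satisfiable, so is the list. Otherwise no assignment satisfies more than a $\delta$ fraction of the constraints.*

**FACT 2.** (Label cover [1, 19]; see [9]) *For every $\delta>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a biregular bipartite graph with a map $\psi_{xv}:\Sigma\to\Sigma$ on each edge $xv$, decide whether some labeling $\sigma$ has $\psi_{xv}(\sigma_x)=\sigma_v$ on all edges, or every labeling has this on at most a $\delta$ fraction of them.*

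## 3. EMBEDDING FRAMEWORK

In this section, every dimension has cardinality $p^2$ for an integer $p\ge4$, and all cuboids in $\mathcal L$ have the same number $d_0$ of dimensions. Define the *price* of a cuboid $S$ as $\pi(S)=p^{|S|-d_0}$. Then $\pi(S)^2=\mathrm{mag}(C,S)$ whenever $S$ contains $C\in\mathcal L$.

A source that gives variance at most $\theta$ to some $C\in\mathcal L$ must have $\epsilon_S\ge\pi(S)\sqrt{2/\theta}$. So in any plan, the family $\mathcal S_\theta$ of such sources satisfies

$$\sum_{S\in\mathcal S_\theta}\pi(S)\le\epsilon\sqrt{\theta/2}.\tag{1}$$

EXAMPLE 3.1. *Represent the elements of a set cover instance by 1-dim cuboids, and a set of size $\Delta$ by the cuboid of its elements. That source has price $p^{\Delta-1}$, while measuring its elements separately has total price $\Delta$. The sets of the instance are never worth using.*

### 3.1 Switches and Key Banks

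Let $g=\lfloor p/4\rfloor$. A *switch* has $32g$ dimensions in 16 groups, each with $g$ *left* and $g$ *right* dimensions.

A *node* is a set with one dimension from each group. A *link* is the union of two nodes that differ in exactly one group, where one has a left dimension and the other a right one. There are $V=(2g)^{16}$ nodes. Each lies in $16g$ links, so there are $8gV$ links.

A node is *even* or *odd* according to its number of right dimensions. Its *color* is the parity of its number of right dimensions in the first eight groups. Each link $z$ contains one even node and one odd node. Call their colors $\beta_0(z)$ and $\beta_1(z)$.

A requested cuboid will omit one link of the switch. A source that omits the set $T$ can serve only links containing $T$, and the switch contributes a factor $p^{17-|T|}$ to its price. We normalize this factor as

$$\rho(T)=\frac{p^{17-|T|}}{pV/2}.$$

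EXAMPLE 3.2. *For $p=4$, nodes and links are the vertices and edges of the 16-dimensional hypercube. Omitting a node serves 16 links at price 4. Omitting a link serves one link at price 1. Omitting 15 dimensions of a node serves 31 links at price 16. So nodes are the cheapest of these per link. A node fixes one of the bits $\beta_0,\beta_1$ and leaves the other uniform.*

**LEMMA 1.** *Let $T$ be a subset of some link. There is a distribution $P$ on $\{0,1\}^2$, under which one bit is uniform and independent of the other, such that a uniform link $z$ satisfies*

$$\Pr[T\subseteq z,\ (\beta_0(z),\beta_1(z))=\xi]\le\rho(T)P(\xi)\quad\text{for all }\xi.$$

Thus a switch behaves like an oblivious transfer of one of two bits. The reductions of Brassard, Crépeau, Robert and Sántha [3, 4] turn such transfers into a transfer of one of $f$ strings. We need the following form of them. For tuples $T=(T_j)$ and $z=(z_j)$ indexed by switches, write $T\subseteq z$ if $T_j\subseteq z_j$ for all $j$, and let $\rho(T)=\prod_j\rho(T_j)$.

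**LEMMA 2.** (Key bank) *On $5f\ell$ switches, one can construct in time $2^{O(\ell)}\mathrm{poly}(f)$ efficiently computable keys $K_1(z),\dots,K_f(z)\in\mathbb F_2^\ell$ with the following properties.*

*(i) For each $w\in[f]$ there are $(V/2)^{5f\ell}$ tuples of nodes such that every $z$ contains exactly one of them, and this tuple determines $K_w(z)$.*

*(ii) For each tuple $T$ of subsets of links, there are an index $w$ and a distribution $P$ on key vectors such that, for uniform $z$,*

$$\Pr[T\subseteq z,\ K(z)=\kappa]\le\rho(T)P(\kappa)\quad\text{for all }\kappa.$$

*Under $P$, the keys other than $K_w$ are jointly uniform and independent of $K_w$.*

### 3.2 From Covering Systems to Cuboids

**Definition 1.** A *covering system* has *vertices* $(i,x,y)\in[k]\times[N]\times[q]$, where $N\ge2$. We call $i$ a *slot*, $x$ a *name* and $y$ a *value*. The system also has a finite set of *tests*, with a probability distribution on it. A test $\tau$ specifies names $x_1(\tau),\dots,x_k(\tau)$ and a nonempty family of *patterns* $Y\subseteq[k]\times[q]$.

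Each such pair $(\tau,Y)$ is an *edge*. It is *hit* by the vertices $(i,x_i(\tau),y)$ with $(i,y)\in Y$. A vertex set *passes* $\tau$ if it hits every edge of $\tau$. We write $\mu=\max_{i,x}\Pr[x_i(\tau)=x]$.

Given a covering system, choose $B=2^h\ge2p$ and an integer $c\ge1$. Let $a=\lceil\log_2N\rceil$. The cube is built in three steps.

**1. (Fields)** A *block* consists of $B$ dimensions indexed by the symbols of $\mathbb F_2^h$. Create a *name field* of $a$ blocks for each $i\in[k]$, and a *flag field* of $c$ blocks for each $(i,y)\in[k]\times[q]$. There are $M=ka+kqc$ blocks in total. A *word* for a field has one symbol per block. Let $\mathrm{code}(x)$ be the $a$-bit expansion of $x-1$, written with two fixed symbols.

**2. (Masks)** Create two key banks on disjoint switches. Bank I has $k$ keys of $h(a+qc)$ bits. Its key $i$ is cut into one word for name field $i$ and one word for each flag field $(i,y)$. Bank II has $q$ keys of $hkc$ bits. Its key $y$ is cut into one word for each flag field $(i,y)$. The *mask* of a field is the sum of the one or two words it receives. The total number $b$ of switches satisfies $5hM\le b\le10hM$.

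**3. (Requests)** A *seed* $\omega=(z,r)$ consists of a link for every switch and a word $r_{iy}$ for every flag field. Given a seed and an edge $(\tau,Y)$, the *plaintext* of name field $i$ is $\mathrm{code}(x_i(\tau))$. The plaintext of flag field $(i,y)$ is $0$ if $(i,y)\in Y$, and $r_{iy}$ otherwise. The *ciphertext* of a field is its plaintext plus its mask. The cuboid $C(\omega,\tau,Y)$ omits the links of $z$ and, in each block, the dimension indexed by the ciphertext symbol. It contains all other dimensions. Let $\mathcal L$ be the set of all these cuboids.

All requests have the same number of dimensions, and

$$d\le(80ph+B)M,\qquad 2^M\le|\mathcal L|\le(\text{number of edges})\cdot p^{O(hM)}.\tag{2}$$

We can list $\mathcal L$ in time polynomial in $p^{hM}$ and the size of the covering system. The next lemma says that the cube behaves like the covering system, with each vertex sold at the price

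$$\pi_0=(pV/2)^b\,p^{M-a-c}.$$

**LEMMA 3.** (Embedding)

*(i) If $s$ vertices hit all edges, then some uniform plan has $\mathrm{noise}(C)\le2(s\pi_0/\epsilon)^2$ for all $C\in\mathcal L$.*

*(ii) Let $\mathcal S$ be any family of cuboids with total price at most $W\pi_0$, and let $J\ge0$ be an integer. There are vertex sets $U(\omega)$ with $\mathrm E|U(\omega)|\le p^JW$ for a uniform seed $\omega$, and with the following property. Draw a test $\tau$ independently of $\omega$. With probability at least*

$$1-\mu W\left((2p/B)^{J+1}+p^{-c}\right),$$

*$U(\omega)$ hits every edge $(\tau,Y)$ for which $C(\omega,\tau,Y)$ is contained in a member of $\mathcal S$.*

**Small cardinalities.** To obtain a common cardinality $m\ge2$, take $p=m^2$ and replace each dimension by a bundle of four dimensions of cardinality $m$. Every plan for the original cube is a plan for the new one, with the same noise. Conversely, delete the incomplete bundles from each source of a new plan, and merge equal sources by adding their budgets. This gives a plan for the original cube and increases no $\mathrm{noise}(C)$ for $C\in\mathcal L$.

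## 4. LIMITS ON OPTIMIZING THE SOURCE OF NOISE

### 4.1 The Maximum Variance

A flag field will need $O(\log q)$ blocks, so a polynomial-time reduction can afford $q\approx\log n/\log\log n$ values. We need a covering system whose gap is almost $q$. It must have a constant number of slots, because each name field takes up to $O(\log n)$ blocks.

**LEMMA 4.** *For every $\gamma\in(0,1)$ there are a constant $k$ and a polynomial-time reduction from SAT formulas of size $n$ to explicitly listed covering systems with $k$ slots, $q=\Theta(\log n/\log\log n)$, $N\le n^{O(1)}$ and $\mu=1/N$. For large $n$:*

*(i) if the formula is satisfiable, then $kN$ vertices hit all edges;*

*(ii) otherwise, every set of at most $q^{1-\gamma}N$ vertices passes a random test with probability at most $1/2$.*

Lemma 3 turns this into a gap in price. By (1), the gap in variance is its square.

**THEOREM 1.** *Fix $\eta\in(0,1)$ and an integer $m\ge2$. Unless $\mathrm P=\mathrm{NP}$, no algorithm with running time polynomial in $2^d$ and the input length always finds a plan with*

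$$\max_{C\in\mathcal L}\mathrm{noise}(C)\le(\ln|\mathcal L|)^{2-\eta}\,\mathrm{OPT}_1.$$

*This holds even if all dimensions have cardinality $m$, $d=O(\log|\mathcal L|)$, and $|\mathcal L|$ exceeds any given constant. The hidden constant depends on $\eta$ and $m$.*

So the exponent 2 in the guarantee of [5] is the best possible.

### 4.2 The Number of Precise Cuboids

Here we embed Feige's construction for maximum coverage [9]. The following version allows the vertex set to be random, as Lemma 3 requires.

**LEMMA 5.** *For every $\eta>0$ there is a polynomial-time reduction from SAT to an integer $s$ and a covering system with $k=O(1)$, $q=1$ and $\mu\le1/s$. The tests are uniformly distributed and have distinct name vectors. Each has the single pattern $[k]\times[1]$. Moreover:*

*(i) if the formula is satisfiable, then $s$ vertices hit all edges;*

*(ii) otherwise, every random vertex set of expected size at most $s$ hits an expected fraction at most $1-1/e+\eta$ of the edges.*

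With $J=0$, Lemma 3 loses nothing in the number of vertices, so the constant $1-1/e$ is preserved.

**THEOREM 2.** *Fix $\eta>0$ and an integer $m\ge2$. It is NP-hard to distinguish instances of PUBLISH MOST in which some uniform plan makes all of $\mathcal L$ precise from instances in which every plan makes less than a $1-1/e+\eta$ fraction precise. This holds even if all dimensions have cardinality $m$ and $d=O(\log|\mathcal L|)$, with a hidden constant depending on $\eta$ and $m$.*

Hence the ratio $1-1/e$ is optimal among algorithms polynomial in $2^d$, unless $\mathrm P=\mathrm{NP}$.

## 5. THE EFFECT OF CONSISTENCY

Problem 1 scores each request by a single source, but the least-squares consistency step of [5] uses all sources together. For a given plan, consider the least variance of a linear unbiased estimator of a cell of $C$ from all noisy cells. Let $\mathrm{lsq}(C)$ be its maximum over the cells of $C$. By the Gauss–Markov theorem, weighted least squares attains these variances with a consistent release [5, 23].

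Planning for this step avoids the barrier of Theorem 1. With $O(\ln|\mathcal L|)$ times the optimal number of sources, we can cover every request $\ln|\mathcal L|$ times instead of once. Averaging then recovers one of the two logarithms. Algorithm 1 finds such a cover by the standard method of exponential weights (see [24]). Let $\Lambda=\lceil\ln|\mathcal L|\rceil$.

> 1. For each $s\in\{1,\dots,|\mathcal L|\}$ and each finite value $\Theta$ of $\mathrm{mag}(C,S)$ with $C\in\mathcal L$, perform steps 2–3.
> 2. Set $n_C=0$ for all $C\in\mathcal L$. Say that $S$ *covers* $C$ if $\mathrm{mag}(C,S)\le\Theta$.
> 3. Repeat $4s\Lambda$ times: pick a cuboid $S$ maximizing $\sum_{C\text{ covered by }S}e^{-n_C}$, and add 1 to these $n_C$. The run *succeeds* if all $n_C\ge\Lambda$ at the end.
> 4. Take a successful run with the least $s^2\Theta$. Give each cuboid budget $\epsilon/(4s\Lambda)$ for every time it was picked.
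>
> **Algorithm 1:** Selecting sources for a consistent release

**THEOREM 3.** *For $|\mathcal L|\ge2$ and arbitrary cardinalities, Algorithm 1 runs in time polynomial in $2^d$ and the input length. Its plan satisfies*

$$\max_{C\in\mathcal L}\mathrm{lsq}(C)\le16\lceil\ln|\mathcal L|\rceil\,\mathrm{OPT}_1.$$

To show that the remaining logarithm is essentially necessary, we bound what least squares can extract from a plan. Let $I(C)=\sum_S\epsilon_S^2/\mathrm{mag}(C,S)$.

**LEMMA 6.** *If all dimensions have cardinality $m\ge2$, then $\mathrm{lsq}(C)\ge2(1-1/m)^{|C|}/I(C)$.*

**THEOREM 4.** *Fix $\eta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$, no algorithm with running time polynomial in $2^d$ and the input length always finds a plan with*

$$\max_{C\in\mathcal L}\mathrm{lsq}(C)\le(\ln|\mathcal L|)^{1-\eta}\,\mathrm{OPT}_1.$$

*This holds even if $d$ and the common cardinality are polylogarithmic in $|\mathcal L|$, and $|\mathcal L|$ exceeds any given constant.*

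## 6. DISCUSSION

Theorems 1 and 4 determine the exponent of $\ln|\mathcal L|$. They leave room for savings of a factor $(\ln|\mathcal L|)^{o(1)}$. Our reductions also choose $\mathcal L$, so they do not apply when the whole cube must be published.

Theorem 4 needs growing cardinalities, because Lemma 6 is weak when $|C|$ is much larger than $m$. Its benchmark is $\mathrm{OPT}_1$. The best least-squares plan is at least as good, so the lower bound also holds against that benchmark. We do not claim this for Theorem 3.

All four theorems concern a fixed plan of Laplace-noised cuboids. They do not bound the error of other private mechanisms.

## 7. RELATED WORK

The closest result is the NP-hardness of exact source selection in [5], proved from vertex cover in degree-3 graphs. We know of no later inapproximability result for Problems 1 and 2, and of no hardness result for them with $d=O(\log|\mathcal L|)$.

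Yaroslavtsev et al. [23] optimize the budgets when the sources and the recovery rule are given. The matrix mechanism [16] allows arbitrary linear measurements. Within it, HDMM [18] searches over weighted marginals by numerical optimization. For Gaussian noise, ResidualPlanner [22] finds optimal strategies for marginals efficiently, and He et al. [12] treat broader workloads. Our results concern Laplace noise, where the budgets add linearly. Pure-privacy mechanisms outside this framework include that of Hardt and Talwar [11]. Ullman and Vadhan [21] prove cryptographic hardness for the different task of generating private synthetic data.

View selection is a non-private relative of our problems. Harinarayan et al. [13] introduced the greedy approach to it, and Karloff and Mihail [14] proved inapproximability on general partial orders.

The closest techniques come from minimizing a DNF given its truth table, where covering problems must also be embedded in logarithmic dimension. Feldman [10] proved NP-hardness within $d^\gamma$ for some $\gamma>0$ from low-error PCPs. Khot and Saket [15] proved hardness within $d^{1-\eta}$ under a quasi-polynomial assumption. Our Lemma 4 follows this line and the set cover reductions of [9, 17], using the Johnson bound for Reed–Solomon codes. In DNF minimization, however, all terms cost the same and the zeros of the function forbid unwanted terms. Neither feature is available here. The switch and the masked embedding, which replace them, are the new parts of our construction.

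## 8. CONCLUSIONS

Unless $\mathrm P=\mathrm{NP}$, greedy source selection has the best possible exponent for the maximal variance and the best possible constant for the number of precise cuboids. This is already true for binary cubes of logarithmic dimension. Selecting sources with consistency in mind lowers the first exponent from 2 to 1. For general cardinalities it cannot be lowered further, unless NP has quasi-polynomial-time algorithms.

## APPENDIX: Proofs

**Proof of Lemma 1.** Note that $p/8\le g\le p/4$ and $\rho(T)=2p^{16-|T|}/V$.

Suppose $T$ is a node. Then $\Pr[T\subseteq z]=2/V=\rho(T)$. On the links containing $T$, one bit is the color of $T$. The other bit differs from it exactly when the two nodes of the link differ in one of the first eight groups, which happens for half of these links. So we may take $P$ to be the conditional distribution of the two bits.

Suppose $T$ is not a node, and let $j$ be the number of groups it misses. We claim that $\Pr[T\subseteq z]\le\rho(T)/2$.

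- If $T$ has at most one dimension in each group, then $j\ge1$ and $|T|=16-j$. Every link containing $T$ contains one of the $(2g)^j$ nodes extending $T$. So the probability is at most $2(2g)^j/V=\rho(T)(2g/p)^j\le\rho(T)/2$.
- Otherwise $T$ has two dimensions in exactly one group, and $|T|=17-j$. Exactly $(2g)^j$ links contain it. The probability is $(2g)^j/(8gV)=\rho(T)(2g/p)^j\,p/(16g)\le\rho(T)/2$.

Let $\nu$ be the distribution of $\beta_0(z)$ given $T\subseteq z$. The probability in the lemma is at most $\rho(T)\nu(\xi_0)/2$. So we may take $P$ to be $\nu$ times a uniform bit. □

**Proof of Lemma 2.**

*Construction.* We first find a binary $\ell\times5\ell$ matrix $G$ such that, for all nonzero $\lambda,\lambda'\in\mathbb F_2^\ell$, the vectors $\lambda^\top G$ and $\lambda'^\top G$ have a common 1. A uniform column provides this for a given pair with probability at least $1/4$. So exhaustive search finds a column that handles at least a quarter of the remaining pairs. After $5\ell$ columns, at most $4^\ell(3/4)^{5\ell}<1$ pairs remain.

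However the columns of $G$ are split into two parts, one part has rank $\ell$. Otherwise some nonzero $\lambda$ would annihilate the first part and some nonzero $\lambda'$ the second, leaving no common 1.

Arrange the switches in $f$ rows of length $5\ell$. For $\sigma\in\{0,1\}$, let $\beta_{u,\sigma}$ be the vector of the bits $\beta_\sigma$ in row $u$. Put $Q_{u,\sigma}=G\beta_{u,\sigma}$ and

$$K_w=Q_{1,1}+\dots+Q_{w-1,1}+Q_{w,0}.$$

*(i)* Use all tuples with even nodes in row $w$ and odd nodes in the other rows.

*(ii)* Multiply the bounds of Lemma 1 over the switches. This bounds the probability of $T\subseteq z$ together with any given bits by $\rho(T)$ times a product distribution. In that distribution each switch has one *hidden* bit, and the hidden bits are jointly uniform and independent of the remaining bits. Let $P$ be the induced distribution of the keys.

Split the columns of row $u$ according to which bit is hidden. Choose $\sigma_u$ so that the columns with $\beta_{\sigma_u}$ hidden have rank $\ell$. Condition on all bits except the hidden bits of the vectors $\beta_{u,\sigma_u}$. Then every $Q_{u,1-\sigma_u}$ is fixed, and the $Q_{u,\sigma_u}$ are independent and uniform.

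If every $\sigma_u$ is 0, all keys are jointly uniform and any $w$ will do. Otherwise let $u_1<\dots<u_t$ be the rows with $\sigma_u=1$, and put $w=u_1$. The key $K_w$ is fixed by the conditioning. The other keys can be given arbitrary values, as follows. First choose $Q_{u_1,1},\dots,Q_{u_{t-1},1}$ in this order to set $K_{u_2},\dots,K_{u_t}$. Then set each remaining $K_u$ through $Q_{u,0}$, which occurs in no other key.

So the keys other than $K_w$ are a surjective affine image of a uniform vector, and are therefore uniform. This holds under every conditioning, so they are also independent of $K_w$. □

**Proof of Lemma 3.** Say that a source *pins* a block to a symbol if the only dimension it omits there is the one indexed by that symbol. It leaves the block *free* if it omits nothing there.

*(i)* Let $(i,x,y)$ be one of the $s$ vertices. Combine the tuples of Lemma 2(i) for key $i$ of Bank I with those for key $y$ of Bank II. Each of the resulting $(V/2)^b$ tuples $T$ determines the masks of name field $i$ and flag field $(i,y)$.

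For each $T$, create a source that omits $T$ in the switches, pins name field $i$ to $\mathrm{code}(x)$ plus its mask, pins flag field $(i,y)$ to its mask, and leaves all other blocks free. Its price is $p^{b+M-a-c}$. If the vertex hits $(\tau,Y)$, then every $C(\omega,\tau,Y)$ lies in one of these sources.

In total there are at most $s(V/2)^b$ sources, all of this price. The uniform plan on them has noise at most $2(s\pi_0/\epsilon)^2$.

*(ii) Describing a source.* Discard the members of $\mathcal S$ that contain no request. Each remaining $S$ omits a tuple $T$ of subsets of links, and each block is either pinned or free. Such an $S$ contains $C(\omega,\tau,Y)$ exactly when $T\subseteq z$ and the ciphertexts agree with its pins.

Apply Lemma 2(ii) to the two parts of $T$. This gives an index $i$ for Bank I and an index $y$ for Bank II. Call $(i,y)$ the *type* of $S$. All fields other than name field $i$ and flag field $(i,y)$ are *foreign* to $S$.

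Let $S$ have $u$ free blocks in name field $i$, $v$ free blocks in flag field $(i,y)$, and $j$ pinned blocks in foreign fields. It has $M-a-c-j+u+v$ free blocks in total, so

$$\bar\pi(S):=\pi(S)/\pi_0=\rho(T)\,p^{u+v-j}.\tag{3}$$

Let $X(S,z)$ be the set of names $x$ such that $\mathrm{code}(x)$ plus the mask of name field $i$ agrees with the pins in that field. Then $|X(S,z)|\le2^u\le p^u$.

*The vertex set.* For each $S$ with $j\le J$ and $T\subseteq z$, put into $U(\omega)$ all $(i,x,y)$ with $x\in X(S,z)$, where $(i,y)$ is the type of $S$. Summing Lemma 2(ii) over $\kappa$ gives $\Pr[T\subseteq z]\le\rho(T)$. So by (3),

$$\mathrm E|U(\omega)|\le\sum_{S:\,j\le J}\rho(T)p^u\le p^J\sum_S\bar\pi(S)\le p^JW.$$

*The failure probability.* Suppose $S$ contains $C(\omega,\tau,Y)$. If $j\le J$ and $(i,y)\in Y$, then $(i,x_i(\tau),y)$ lies in $U(\omega)$ and hits the edge. So it suffices to bound, for each $S$, the probability that $S$ contains $C(\omega,\tau,Y)$ for some pattern $Y$ with $j>J$ or $(i,y)\notin Y$.

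Containment for any $Y$ implies $T\subseteq z$ and the following two events.

- $E_1$: $x_i(\tau)\in X(S,z)$.
- $E_2$: in each foreign field, the pins agree with the mask plus one of the possible plaintexts. Given $\tau$ and $r$, a field has at most two possible plaintexts.

If $(i,y)\notin Y$, containment also implies a third event.

- $E_3$: in flag field $(i,y)$, the pins agree with the mask plus $r_{iy}$.

These three events do not involve $Y$, and they depend on $z$ only through the keys. Let $\Pr'$ denote probability when the keys of the two banks are drawn from their distributions $P$ in Lemma 2(ii), independently of each other and of $\tau$ and $r$. For any intersection $E$ of the three events, Lemma 2(ii) gives

$$\Pr[T\subseteq z,\ E]\le\rho(T)\,{\Pr}'[E].$$

Condition on key $i$ of Bank I and key $y$ of Bank II. This fixes the masks of the two fields that are not foreign. Now $E_1$ depends only on $\tau$ and has probability at most $\mu p^u$. Likewise, $E_3$ depends only on $r_{iy}$ and has probability $B^{v-c}$.

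Condition on $\tau$ and $r$ as well. The mask of each foreign field contains a word from one of the remaining keys, and no word is used by two fields. So the foreign masks are independent and uniform. A foreign field with $j'\ge1$ pins satisfies its condition with probability at most $2B^{-j'}\le(2/B)^{j'}$. Hence $E_2$ has conditional probability at most $(2/B)^j$.

By (3) and $B\ge2p$, a source with $j>J$ causes failure with probability at most

$$\rho(T)\,\mu p^u(2/B)^j\le\mu\bar\pi(S)(2p/B)^{J+1}.$$

Any other source causes failure with probability at most

$$\rho(T)\,\mu p^uB^{v-c}(2/B)^j\le\mu\bar\pi(S)\,p^{-v}B^{v-c}\le\mu\bar\pi(S)\,p^{-c}.$$

Summing over $S$ completes the proof. □

**Proof of Lemma 4.**

*Construction.* Let $q=\Theta(\log n/\log\log n)$ be a power of two. Apply Fact 1 with $\delta=q^{-D-1}$, obtaining $H$ constraints. By padding with fresh variables, we may assume that each has $D$ distinct variables. The alphabet has size at most $q^t$ for a constant integer $t$. Identify its symbols with distinct polynomials over $\mathbb F_q$ of degree less than $t$.

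Let $R=\lceil5(t+1)/\gamma\rceil$. The slots are the pairs $(i,j)\in[D]\times[R]$, so $k=DR$. The names are the pairs $(o,\xi)\in[H]\times\mathbb F_q$, so $N=Hq$. The values are the elements of $\mathbb F_q$.

A test consists of the following random choices.

1. A uniform constraint $\varphi$.
2. For each $i\in[D]$ independently, a uniform constraint $o_i$ among those with the same $i$-th variable as $\varphi$.
3. Independent uniform points $\xi_{ij}\in\mathbb F_q$.

The name in slot $(i,j)$ is $(o_i,\xi_{ij})$. It is uniformly distributed, so $\mu=1/N$. A set $Y$ is a pattern of the test if, for every satisfying assignment $(\sigma_1,\dots,\sigma_D)$ of $\varphi$, it contains $((i,j),\sigma_i(\xi_{ij}))$ for some $(i,j)$. The full set is always a pattern. There are at most $H^{D+1}q^k2^{kq}\le n^{O(1)}$ edges, and they can be listed in polynomial time.

*(i)* Fix an assignment satisfying all constraints. For each slot $(i,j)$ and name $(o,\xi)$, take the value at $\xi$ of the polynomial assigned to the $i$-th variable of $o$. These $kN$ vertices hit all edges.

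*(ii)* Let $|U|\le q^{1-\gamma}N$. Define

$$\Gamma(i,o)=\{(\xi,y):((i,j),(o,\xi),y)\in U\text{ for some }j\}\subseteq\mathbb F_q^2.$$

If $U$ passes a test, then $\varphi$ has a satisfying assignment with

$$(\xi_{ij},\sigma_i(\xi_{ij}))\in\Gamma(i,o_i)\quad\text{for all }i,j.\tag{4}$$

Otherwise the slot–value pairs whose vertices in this test lie outside $U$ would form a pattern, and $U$ would miss its edge.

Call $\Gamma(i,o)$ *small* if it has at most $q^{2-\gamma/2}$ points. We have $\mathrm E\sum_i|\Gamma(i,o_i)|\le|U|/H\le q^{2-\gamma}$. So all $D$ sets of a random test are small, except with probability at most $q^{-\gamma/2}$.

Call a symbol *heavy* for $(i,o)$ if its graph has at least $A=q^{1-\gamma/5}$ points in $\Gamma(i,o)$. Two distinct graphs share fewer than $t$ points. So for large $q$, any $L=\lfloor A/t\rfloor$ heavy symbols account for at least

$$LA-tL^2/2\ge A^2/(4t)>q^{2-\gamma/2}$$

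points. Hence a small set has fewer than $L\le q$ heavy symbols.

Given the $o_i$, a symbol that is not heavy for $(i,o_i)$ satisfies (4) for all $j$ with probability at most $q^{-\gamma R/5}\le q^{-t-1}$. By a union bound, this happens for some such symbol and some $i$ with probability at most $D/q$.

It remains to bound the probability $\zeta$ that all $D$ sets are small and $\varphi$ has a satisfying assignment in which each $\sigma_i$ is heavy for $(i,o_i)$. Assign each variable independently as follows. Pick a uniform $i\in[D]$, then a uniform constraint $o$ in which the variable has position $i$, then a uniform heavy symbol for $(i,o)$. If a step is impossible, use any symbol.

With probability $D^{-D}$, every variable of $\varphi$ picks its position in $\varphi$. Their constraints $o$ are then distributed as in the test. So the expected fraction of satisfied constraints is at least $\zeta(Dq)^{-D}$, and Fact 1 gives $\zeta\le D^D/q$.

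Altogether, $U$ passes with probability at most $q^{-\gamma/2}+(D+D^D)/q$, which is at most $1/2$ for large $n$. □

**Proof of Theorem 1.** We may assume that $\eta$ is rational. Take the covering system of Lemma 4 with $\gamma=\eta/7$.

*Gap.* This part holds for every integer $p\ge4$, even one that grows with $n$. Put $J=\lfloor\gamma\log_pq\rfloor$ and $c=\lceil\log_pq\rceil$. Let $B$ be the least power of two that is at least $2p\,q^{1/(J+1)}$. Then

$$p^J\le q^\gamma,\qquad(2p/B)^{J+1}\le1/q,\qquad p^{-c}\le1/q.$$

Build the cube of Section 3.2, and define

$$W=q^{1-3\gamma}N,\qquad\theta_{\mathsf{yes}}=2(kN\pi_0/\epsilon)^2,\qquad\theta_{\mathsf{no}}=2(W\pi_0/\epsilon)^2.$$

If the formula is satisfiable, then $\mathrm{OPT}_1\le\theta_{\mathsf{yes}}$ by Lemma 3(i). If it is not, we claim that for large $n$,

$$\text{every family containing a superset of each }C\in\mathcal L\text{ has total price above }W\pi_0.\tag{5}$$

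Suppose some such family has total price at most $W\pi_0$. By Lemma 3(ii), $U(\omega)$ passes $\tau$ with probability at least $1-2q^{-3\gamma}$. Also $\mathrm E|U(\omega)|\le q^{1-2\gamma}N$, so $|U(\omega)|>q^{1-\gamma}N$ with probability at most $q^{-\gamma}$. Since $\tau$ is independent of $\omega$, Lemma 4(ii) bounds the passing probability by $1/2+q^{-\gamma}$. This is a contradiction for large $n$, which proves (5).

By (1) and (5), every plan then has maximal noise above $\theta_{\mathsf{no}}$. The gap is

$$\theta_{\mathsf{no}}/\theta_{\mathsf{yes}}=q^{2-6\gamma}/k^2=(\log n)^{2-6\eta/7-o(1)}.\tag{6}$$

*Size.* Now fix $p=m^2$ and split the dimensions into bundles as in Section 3.2. Since $q^{1/(J+1)}<p^{1/\gamma}$, both $B$ and $h$ are bounded. Also $M=O(\log n+q\log q)=O(\log n)$. By (2), the reduction takes polynomial time, $d=O(M)=O(\log|\mathcal L|)$, and $\ln|\mathcal L|=O(\log n)$. Moreover $|\mathcal L|\ge2^q$ tends to infinity.

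For large $n$, the gap (6) exceeds $(\ln|\mathcal L|)^{2-\eta}$. An algorithm as in the theorem would run in time $n^{O(1)}$ on this cube. Comparing the noise of its plan with $\theta_{\mathsf{no}}$ would decide SAT. □

**Proof of Lemma 5.**

*Construction.* Let $R$ be a large constant integer, and apply Fact 2 with $\delta=R^{-7}$ and $|\Sigma|\ge2$. Let $X$ be the left side of the graph, and put $s=R|X|$.

An *element* is a tuple $(v,x_1,\dots,x_R,F)$, where $v$ is a right vertex, each $x_j$ is a neighbor of $v$, and $F:\Sigma\to[R]$. For $j\in[R]$, $x\in X$ and $\sigma\in\Sigma$, the *set* $(j,x,\sigma)$ contains this element if $x_j=x$ and $F(\psi_{xv}(\sigma))=j$. By biregularity, each set contains a $1/s$ fraction of the elements. There are at least $|X|R^2=Rs$ elements.

Use one slot for each pair $(j,\sigma)$, one extra slot, and one test for each element. The names are the members of $X$ and the elements. In slot $(j,\sigma)$, a test has name $x_j$ if the set $(j,x_j,\sigma)$ contains its element. Otherwise, and always in the extra slot, its name is the element itself.

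Each set now corresponds to a vertex that hits exactly the edges of its elements. Every other vertex hits at most one edge. So $\mu\le1/s$, and the name vectors are distinct.

*(i)* Given a labeling that satisfies all edges of the graph, take the $s$ sets $(j,x,\sigma_x)$. An element lies in the chosen set with $j=F(\sigma_v)$ and $x=x_j$.

*(ii)* Let $\mathrm E|U|\le s$. The vertices that are not sets hit an expected fraction at most $1/R$ of the edges.

For an independent uniform element, let $L_j=\{\sigma:(j,x_j,\sigma)\in U\}$ and $t=\sum_j|L_j|$. Then $\mathrm Et\le R$. If the images $\psi_{x_jv}(L_j)$ are pairwise disjoint, the element avoids all sets in $U$ with probability at least $(1-1/R)^t$ over $F$.

Fix $U$ and $j\ne j'$. We claim that, with probability at most $R^4\delta$, both $L_j$ and $L_{j'}$ have size at most $R^2$ and their images meet. To see this, label each $x$ by a uniform $\sigma$ with $(j,x,\sigma)\in U$. For each $v$, choose a uniform neighbor $x'$ and a uniform $\sigma'$ with $(j',x',\sigma')\in U$, and label $v$ by $\psi_{x'v}(\sigma')$. Use arbitrary labels where a list is empty. The expected satisfied fraction is at least $R^{-4}$ times the probability in question, and it is at most $\delta$.

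When $t>R^2$, we have $(1-1/R)^t\le e^{-R}$. So the expected fraction of edges missed by $U$ is at least

$$\mathrm E(1-1/R)^t-e^{-R}-R^6\delta-1/R\ \ge\ (1-1/R)^R-e^{-R}-2/R,$$

where the last step uses Jensen's inequality. This is at least $1/e-\eta$ for large $R$. □

**Proof of Theorem 2.** Apply Lemma 5 with $\eta/3$ in place of $\eta$. Embed the system with $p=m^2$ and constants $B\ge2p$ and $c$ such that $2p/B+p^{-c}\le\eta/3$. Split the dimensions into bundles as before. Since $M=O(\log n)$, the reduction takes polynomial time and $d=O(\log|\mathcal L|)$, by (2).

Set $\theta_0=2(s\pi_0/\epsilon)^2$. If the formula is satisfiable, Lemma 3(i) gives a uniform plan that makes every request precise.

Suppose it is not satisfiable. All patterns are full, so a request depends only on $z$ and $\tau$. Conversely, the request determines $z$, hence the masks, hence the names, hence $\tau$. So a random pair $(\omega,\tau)$ gives a uniform member of $\mathcal L$.

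Take any plan. Every precise cuboid lies in a member of $\mathcal S_{\theta_0}$, and this family has total price at most $s\pi_0$ by (1). Apply Lemma 3(ii) with $W=s$ and $J=0$. Then $\mathrm E|U(\omega)|\le s$, and the failure probability is at most $\eta/3$ because $\mu W\le1$. By Lemma 5(ii), the fraction of precise cuboids is at most $1-1/e+2\eta/3$. □

**Proof of Theorem 3.** There are at most $2^d|\mathcal L|^2$ runs, and each takes time polynomial in $2^d$ and the input length.

An optimal uniform plan has no unused source, so it has $s^*\le|\mathcal L|$ sources. If $\Theta^*$ is the largest magnification it uses, then $\mathrm{OPT}_1=2(s^*)^2\Theta^*/\epsilon^2$.

Consider the run with parameters $s^*$ and $\Theta^*$. In each round, one of the optimal sources covers at least a $1/s^*$ fraction of the weight $\sum_Ce^{-n_C}$. So the round multiplies this weight by at most $1-(1-1/e)/s^*\le e^{-1/(2s^*)}$. The final weight is at most $|\mathcal L|e^{-2\Lambda}\le e^{-\Lambda}$, and the run succeeds.

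Hence the selected run has $s^2\Theta\le(s^*)^2\Theta^*$. Let $t_S$ be the number of times it picks $S$. Roll-ups from different sources are independent and unbiased. Averaging them with inverse-variance weights, and using $t_S^2\ge t_S$, gives

$$\frac1{\mathrm{lsq}(C)}\ge\sum_{S\text{ covers }C}\frac{t_S^2\,\epsilon^2}{2\Theta(4s\Lambda)^2}\ge\frac{\Lambda\epsilon^2}{32\,\Theta s^2\Lambda^2}\ge\frac1{16\Lambda\,\mathrm{OPT}_1}.\qquad\square$$

**Proof of Lemma 6.** Fix a cell $\bar x$ of $C$, and put $\alpha=(1-1/m)^{|C|}$. Define a real vector on the base cells by

$$\Delta(x)=m^{|C|-d}\prod_{A\in C}\left(\mathbf 1[x_A=\bar x_A]-1/m\right).$$

Let $\Delta_S$ be its roll-up to $S$. Each factor in the product has sum 0 and sum of squares $1-1/m$ over its dimension. So $\Delta_S=0$ if $C\not\subseteq S$, and $\|\Delta_S\|_2^2=\alpha/\mathrm{mag}(C,S)$ otherwise. Also $\Delta_C(\bar x)=\alpha$.

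Let an unbiased linear estimator of this cell have coefficient vector $w_S$ on source $S$. Its variance is $\sigma^2=\sum_S2\|w_S\|_2^2/\epsilon_S^2$. Unbiasedness on all tables is a linear identity in the base counts, so it also holds for $\Delta$. Thus $\sum_S\langle w_S,\Delta_S\rangle=\alpha$. Cauchy–Schwarz gives $\alpha^2\le\sigma^2\alpha I(C)/2$, as required. □

**Proof of Theorem 4.** Use the construction in the *Gap* part of the proof of Theorem 1, with $p=\lceil\log_2n\rceil^4$. Do not split the dimensions.

*Size.* For large $n$ we have $p>q$. So $J=0$, $c=1$, $B<4pq$, $h=O(\log\log n)$ and $q\le M=O(\log n)$. By (2),

$$d=O(p\log^2n)\le p^2,\qquad\ln|\mathcal L|=(\log n)^{1\pm o(1)}.$$

Thus $d$ and the cardinality $p^2$ are polylogarithmic in $|\mathcal L|$. The reduction, and any algorithm polynomial in $2^d$ and the input length, take time $2^{(\log n)^{O(1)}}$.

Let $\lambda=\lceil\ln(4|\mathcal L|)\rceil$ and $\theta=\theta_{\mathsf{no}}/(16\lambda)$. By (6), $\theta\ge(\ln|\mathcal L|)^{1-\eta}\theta_{\mathsf{yes}}$ for large $n$. Run the supposed algorithm, and accept if its plan has $I(C)\ge1/(2\theta)$ for all $C\in\mathcal L$. We show that this decides SAT.

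*Satisfiable formulas are accepted.* In this case $\mathrm{OPT}_1\le\theta_{\mathsf{yes}}$, so the plan has $\mathrm{lsq}(C)\le\theta$ for every request. Since $|C|\le p^2$, we have $(1-1/p^2)^{|C|}\ge1/4$. Lemma 6 then gives $I(C)\ge1/(2\theta)$.

*Accepted formulas are satisfiable.* Keep each source $S$ independently with probability

$$\min\left\{1,\ \frac{2\theta\lambda\,\epsilon_S^2}{\pi(S)^2}\right\}\le\frac{\sqrt{2\theta\lambda}\;\epsilon_S}{\pi(S)}.$$

Consider a request $C$. Either some source containing it is kept with certainty, or the probability that none is kept is at most

$$e^{-2\theta\lambda I(C)}\le e^{-\lambda}\le\frac1{4|\mathcal L|}.$$

So with probability at least $3/4$, every request lies in a kept source.

The expected total price of the kept sources is at most $\epsilon\sqrt{2\theta\lambda}=W\pi_0/2$. So with probability at least $1/2$, their total price is at most $W\pi_0$. Some outcome has both properties. By (5), the formula is satisfiable. □
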